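# Multiscale Banded Square Root Factorization: Second-Order Error Bounds for Differentially Private Model Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix factorization mechanisms improve differentially private training by correlating the noise across steps. For training with $k$ epochs of $b$ steps, their optimal error is known up to factors that depend on momentum and weight decay. We introduce an explicit banded factorization, MBSR, whose error is within an *additive* $O(\sqrt k/(1-\beta))$ of the best banded factorization. The hidden constant is absolute, for every momentum $\beta$ and every weight decay. The same holds against all factorizations, up to a $\log\log b$ factor in the remainder. For plain SGD with $k\ge\log^2b$, the optimal error is
$$\frac{2k}3+\frac{\sqrt k}{\pi}\log^+\frac{b}{\sqrt k}+O(\sqrt k).$$
We also determine the value of the standard semi-definite program for banded factorizations to this precision. Finally, we disprove the conjecture that a $b$-banded factorization is always optimal. For fixed $b\geq2$, the optimal error exceeds $2k/3$ by $\Theta_b(\log^2k)$, while the best banded error exceeds it by $\Theta_b(k^{1/3})$.

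## 1 Introduction

We consider *differentially private stochastic gradient descent (SGD)* when each data item can enter several of the $n$ updates. The *matrix factorization mechanism* (Li et al., 2015; Denisov et al., 2022) writes the map from gradients to iterates as $A=BC$ and adds Gaussian noise between the two factors. Its accuracy depends on the factorization and on the participation constraint. Here, an item participates at most $k$ times, at least $b$ steps apart.

Choquette-Choo et al. (2023a) choose a banded factorization by solving a semi-definite program. Kalinin and Lampert (2024) call this the *approximately optimal factorization (AOF)* and propose an explicit substitute, the *banded square root (BSR)*. Their main result for repeated participation (Theorem 6) bounds the error of BSR with bandwidth $p\le b$ by
$$O_\beta\Big(\sqrt{\tfrac{nk\log p}{p}}\Big)+O_{\beta,p}(\sqrt k)\quad(\alpha=1),\qquad O_{\alpha,\beta,p}(\sqrt k)\quad(\alpha<1),\tag{1}$$
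where $\alpha$ is the weight decay parameter. They leave open whether BSR is asymptotically optimal and how it compares with AOF.

For $k=\lceil n/b\rceil$, Kalinin et al. (2025) found the optimal orders, $\Theta_\beta(k+\sqrt k\log n)$ and $\Theta_{\alpha,\beta}(\sqrt k)$, using a banded *inverse* square root. They ask for the constants, and they conjecture that the exact optimum is attained with bandwidth $b$. Later work improves the bounds for small inverse bandwidths (Kalinin et al., 2026) and treats unbounded streams (Andersson et al., 2026). For prefix sums with single participation, even the additive constant is known (Henzinger et al., 2027). We are not aware of bounds with additive precision for a growing number of epochs.

Our main contributions are:

1. We introduce the **multiscale banded square root (MBSR)**, which requires no numerical optimization. Its error bound improves (1) and is **explicit in all parameters**.
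2. We prove **lower bounds that match it to second order**, for AOF, for all banded factorizations, and for arbitrary factorizations. As a consequence, BSR can be worse than AOF by a factor of order $\sqrt{\log b}$.
3. We **disprove the bandwidth conjecture** for every $b\ge2$ and find the exact order in $k$ of the loss caused by banding.

## 2 Background

We use the setting of Kalinin and Lampert (2024). Let $0\le\beta<\alpha\le1$. We identify a power series with the $n\times n$ lower triangular Toeplitz matrix of its first $n$ coefficients. The *workload matrix* $A$ of SGD and its square root are
$$a(z)=\sum_j a_jz^j=\frac1{(1-\alpha z)(1-\beta z)},\qquad c(z)=\sum_jc_jz^j=\sqrt{a(z)}.$$
We write $a^{|r|},c^{|r|}$ for the truncations to $r$ coefficients and $A^{|r|},C^{|r|}$ for the corresponding matrices. BSR uses $C=C^{|p|}$.

A *pattern* is a set of at most $k$ steps with pairwise distances at least $b$, where $k\le n/b$. The *sensitivity* $\operatorname{sens}(C)$ is the maximum of $\|CY\|_F$ over all $Y\in\mathbb R^{n\times d}$ whose rows have norm at most one and vanish outside a pattern. We assume that the model dimension satisfies $d\ge k$. Only the Gram matrix of at most $k$ rows matters, so the sensitivity is then independent of $d$.

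Let $S=C^\top C$. We call the factorization *$p$-banded* if $S_{ij}=0$ for $|i-j|\ge p$. This includes every lower triangular $C$ with $p$ bands. If $S$ is entrywise non-negative or $b$-banded, then
$$\operatorname{sens}^2(C)=\max_{\text{patterns }\mathcal I}\ \sum_{i,j\in\mathcal I}S_{ij}.\tag{2}$$
All our constructions have non-negative $S$, so our upper bounds hold for every $d$.

**Definition 1.** The **expected approximation error** of $A=BC$ is
$$\mathcal E(B,C)=\operatorname{sens}(C)\,\|B\|_F/\sqrt n .$$
We write $\mathcal E_{\rm opt}$ for its infimum over all factorizations and $\mathcal E_{\rm band}$ for its infimum over $b$-banded ones. For $p\le b$, $\mathcal E_{\rm AOF}(p)$ is the infimum over $p$-banded factorizations with $\operatorname{diag}(S)=1$. The case $p=b$ is AOF.

Logarithms are natural, $\log^+x=\max\{\log x,0\}$, and $\|\cdot\|_*$ is the nuclear norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript says otherwise.

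## 3 Multiscale Banded Square Root Factorization

Our bounds depend on the time scales of momentum and weight decay,
$$\mu=\min\Big\{n,\frac1{1-\beta}\Big\},\qquad \tau=\min\Big\{n,\Big\lceil\frac1{1-\alpha}\Big\rceil\Big\},$$
with $\tau=n$ for $\alpha=1$. Thus $1\le\mu\le\tau\le n$. For a bandwidth $p$, put
$$\rho=\sqrt{\frac\tau p},\qquad w_t=\frac{\|Ae_t\|}{\sqrt p},\qquad \lambda(x)=\frac\mu\pi\log^+\frac x\mu,\qquad \Lambda=\lambda\Big(\min\Big\{\tau,\frac p\rho\Big\}\Big).$$
The errors will be given by two means of the same sequence:
$$F_1(p)=\frac1n\sum_{t=1}^n(w_t+\Lambda),\qquad F_2(p)=\Big(\frac1n\sum_{t=1}^n(w_t+\Lambda)^2\Big)^{1/2}.$$

Let $g_r(z)=1+z+\dots+z^{r-1}$, let $G_r$ be the matrix of $g_r(\alpha z)$, and let $W=\operatorname{diag}(w_t)$.

**Definition 2 (MBSR).** If $p>\tau$, first replace $p$ by $\tau$. Set $J=\lfloor\log_2\min\{\rho,p\}\rfloor$, $m_s=\lfloor p/2^{J-s}\rfloor$ for $0\le s\le J$, and $m=m_0$. For a positive diagonal matrix $\Gamma$, let
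$$\begin{aligned}S(\Gamma)={}&\frac1pG_p^\top\Gamma WG_p+\frac1m\sum_{j=1}^m(C^{|j|})^\top\Gamma C^{|j|}+\frac1{m^2}(A^{|m|})^\top\Gamma A^{|m|}\\&+\mu\sum_{s=0}^{J-1}\frac{2^{-s/4}}{m_s}G_{m_s}^\top\Gamma G_{m_s}+\mu\Gamma .\end{aligned}\tag{3}$$
Let $L$ be the $(1,1)$ entry of $S(\mathrm{Id})-G_p^\top WG_p/p$.

- **$p$-MBSR** uses $S=S(\mathrm{Id})$.
- **Normalized $p$-MBSR** takes $\Gamma_{tt}=1/(w_t+L+\mu)$ and obtains $S$ from $S(\Gamma)$ by setting the diagonal to one.

In both cases, $C$ is lower triangular with $C^\top C=S$, and $B=AC^{-1}$.

The first term of (3) measures sums over a sliding window of full width. The second is an average of BSRs of smaller bandwidth. The other terms correct for momentum, intermediate scales and rounding. We show in Appendix A.2 that resetting the diagonal never decreases it, so $S$ is positive definite.

The construction has two relatives. Combining block totals with a local counter goes back to Chan et al. (2011). Adding a constant to decaying band coefficients was proposed by McKenna (2025).

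### 3.1 Efficiency

**Lemma 1.** In both variants, $C$ has at most $p$ bands and can be computed in $O(np^2)$ operations.

*Proof.* For $i\le i'$, the $(i,i')$ entry of the second term of (3) is $\sum_{t\ge i'}\Gamma_{tt}c_{t-i}c_{t-i'}(1-\frac{t-i}m)_+$. Every term of bandwidth $r$ therefore costs $O(nr^2)$, and $\sum_sm_s^2=O(p^2)$. A banded Cholesky decomposition in reversed index order gives $C$. ∎

### 3.2 Approximation Quality – Momentum and Weight Decay

Our first result is the improvement of (1).

**Theorem 1 (Approximation error of MBSR).** Let $0\le\beta<\alpha\le1$.

(a) For all $p\le b$ and $k\le n/b$, normalized $p$-MBSR satisfies $\mathcal E(B,C)\le\sqrt k\,\big(F_2(p)+O(\mu)\big)$.

(b) For $n=kb$, $b$-MBSR satisfies $\mathcal E(B,C)\le\sqrt k\,\big(F_1(b)+O(\mu)\big)$.

*Proof sketch.* We recover the iterates from the sliding sums by averaging. The averaging range starts at $m$ steps and widens gradually to $p$ steps for older sums. Only scales below $m$ remain for the square root to handle. The full proof is in Appendix A.2.

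**Theorem 2 (Lower bounds).** Let $0\le\beta<\alpha\le1$.

(a) For all $p\le b$ and $k\le n/b$, $\ \mathcal E_{\rm AOF}(p)\ge\sqrt k\,(F_2(p)-8\mu)$.

(b) For $n=kb$, $\ \mathcal E_{\rm band}\ge\sqrt k\,(F_1(b)-8\mu)$.

(c) For $n=kb$, $\ \mathcal E_{\rm opt}\ge\sqrt k\,(F_1(b)-8\mu-\Delta)$, where, with $p=b$,
$$\Delta=\frac\mu\pi\log\Big(1+\frac{\Lambda}{\mu\rho}\Big)\ \text{ if }\tau>b,\qquad \Delta=0\ \text{ otherwise.}$$

*Proof sketch.* We slightly stretch a periodic pattern and move each participation at random within a short cell. The mean of the resulting input yields the terms $w_t$, and its covariance yields $\Lambda$. The two contributions add because we test them on orthogonal subspaces. See Appendix A.3.

**Corollary 1.** We have $\mathcal E_{\rm AOF}(p)=\sqrt k\,(F_2(p)+O(\mu))$. For $n=kb$,
$$\mathcal E_{\rm band}=\sqrt k\,\big(F_1(b)+O(\mu)\big),\qquad \mathcal E_{\rm opt}=\sqrt k\,\big(F_1(b)+O(\mu+\Delta)\big).$$
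Here $\Delta\le\frac\mu\pi\log(1+\log b)$, and $\Delta=O(\mu)$ unless $b<\tau<b\log^2b$. As $\tau/\mu\to\infty$, the error of $b$-MBSR is $(1+o(1))\mathcal E_{\rm opt}$, uniformly in all other parameters.

*Proof.* The formulas combine Theorems 1 and 2, and the bounds on $\Delta$ follow from $\Lambda\le\mu\log b$. For the last claim, note that $\Delta\le\mu\log(1+F_1/\mu)$. It therefore suffices to show $F_1=\Omega(\mu\log(\tau/\mu))$. If $\tau\le b$, then $\Lambda=\lambda(\tau)$. Otherwise $\tau=\rho^3(b/\rho)$ gives $\log(\tau/\mu)\le3\rho+\pi\Lambda/\mu$, and (5) in the appendix applies. ∎

The next result shows that the improvement over (1) requires a different factorization.

**Theorem 3 (Lower bound for BSR).** For $\alpha=1$, $\beta=0$, $p\le b$ and $k\le n/b$, the error of $p$-BSR is at least $\sqrt{nk\log(p+1)/(8p)}$.

*Proof sketch.* The coefficients of $B$ are non-negative, with average at least $1/c^{|p|}(1)$. See Appendix A.4.

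**Discussion.** Since $w_t\le\mu\rho$, Theorem 1(a) implies
$$\mathcal E(B,C)\le\mu\Big(\sqrt{\frac{\tau k}p}+\frac{\sqrt k}\pi\log p+O(\sqrt k)\Big).$$
This removes the factor $\sqrt{\log p}$ from (1) and joins its two cases in one formula.

For plain SGD ($\alpha=1$, $\beta=0$) with $n=kb$ and $k\ge\log^2b$, Corollary 1 reads
$$\mathcal E_{\rm opt}=\frac{2k}3+\frac{\sqrt k}\pi\log^+\frac b{\sqrt k}+O(\sqrt k).\tag{4}$$
The order $k+\sqrt k\log n$ suggests a logarithm that grows with the length of training. In (4), it instead *decreases* with $k$, and it vanishes at $k=b^2$. In general, $\Lambda$ grows with $\tau$ up to $\tau=b$, then decreases, and is zero for $\tau\ge b^3/\mu^2$.

We can also compare AOF and BSR. For plain SGD with $n=kb$ and $k/\log^2(b+1)\to\infty$, we get $\mathcal E_{\rm AOF}(b)\sim k/\sqrt2$, about 6% above the optimum. BSR has error at least $k\sqrt{\log(b+1)/8}$ for every $p\le b$. It is therefore not within a constant factor of either.

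As an illustration, take $b=100$, $k=20$ and $\beta=0$. Then $\sqrt kF_2(b)$ is about $18.4$ for $\alpha=1$ and $9.7$ for $\alpha=0.99$. The AOF values reported by Kalinin and Lampert (2024) are $19.9$ and $9.6$.

### 3.3 Approximation Quality – Many Epochs

For $k\ge b^2$, the logarithm in (4) is absent. For fixed $b$ we can determine what replaces it, and the answer depends on whether the factorization is banded.

**Theorem 4 (The cost of banding).** Let $\alpha=1$, $\beta=0$ and $n=kb$. For every fixed $b\ge2$, as $k\to\infty$,
$$\mathcal E_{\rm opt}-\frac{2k}3=\Theta_b(\log^2k),\qquad \mathcal E_{\rm band}-\frac{2k}3=\Theta_b(k^{1/3}).$$

*Proof sketch.* An item that participates in consecutive epochs can only move to later positions within the epoch. It can therefore move at most $b-1$ times before missing an epoch. We introduce long-range entries of $S$ that affect the sensitivity only when the item moves, and we charge their cost to the missed epochs. Appendix A.5 proves all four bounds.

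**Discussion.** For every $b\ge2$ and all sufficiently large $k$, no $b$-banded factorization is optimal. This refutes the conjecture of Kalinin et al. (2025, Section 4). The better factorization has non-negative $S$. The separation therefore holds in every dimension, and also if sensitivity is computed by the common upper bound that uses $|S_{ij}|$ in (2).

## 4 Conclusion and Discussion

We gave an explicit banded factorization that is optimal to second order for SGD with momentum and weight decay. The analysis also gives the value of AOF, and it shows that banded factorizations are close to optimal without being exactly optimal.

Some questions remain. We do not know whether $\Delta$ can be removed from Theorem 2(c) when $b<\tau<b\log^2b$. Our lower bound for arbitrary factorizations assumes $n=kb$ and $d\ge k$. We have not optimized the constants in (3) or run training experiments, so we make no claim that MBSR improves on existing methods at small problem sizes.

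## Appendix A: Complete Proofs

### A.1 Useful Lemmas

For $N\le n$, put $\mu_N=\min\{N,\mu\}$ and $\tau_N=\min\{N,\tau\}$. For a series $f$, let $\|f\|_N$ be the Euclidean norm of its first $N$ coefficients, and let $\|f\|$ be that of all coefficients. Column $t$ of its matrix has norm $\|f\|_{n-t+1}$. We write
$$\widetilde f(z)=\frac{f(\alpha z)}{1-\beta z}.$$
Since $\sum_{j<N}\beta^j\le\mu_N$, division by $1-\beta z$ increases the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of the first $N$ coefficients by a factor of at most $\mu_N$. In particular, $\|\widetilde f\|_N\le\mu_N\|f\|$.

**Lemma 2.** With $a_{-1}=0$, we have $0\le a_j\le\mu_N$ for $j<N$, and
$$\sum_{j<N}|a_j-a_{j-1}|\le2\mu_N,\qquad(1-\alpha)\sum_{j<N}a_j\le\mu_N,\qquad\frac{\mu_N\sqrt{\tau_N}}{16}\le\|a\|_N\le\mu_N\sqrt{\tau_N}.$$

*Proof.* The upper bounds follow by applying the preceding remark to $1/(1-\alpha z)$ and $(1-z)/(1-\alpha z)$.

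For the lower bound, let $M=\tau_N$. For $0\le x\le1$ we have $\sum_{0\le i<M/2}x^i\ge\frac12\min\{\frac M2,\frac1{1-x}\}$. Hence
$$\sum_{j<M}a_j\ge\sum_{i<M/2}\alpha^i\sum_{i<M/2}\beta^i\ge\frac M4\cdot\frac{\mu_N}4 ,$$
and Cauchy–Schwarz finishes the proof. ∎

For $N=n-t+1$, put $\xi_t=\sqrt{\tau/\tau_N}\geq1$. Then
$$\frac{\mu_N\rho}{16\,\xi_t}\le w_t\le\mu\rho,\qquad\frac1n\sum_t\xi_t\le3,\qquad\frac1n\sum_tw_t=\Omega(\mu\rho).\tag{5}$$
The second bound uses $\sum_{N\le\tau}N^{-1/2}\le2\sqrt\tau$, and the third uses the terms with $N\ge n/2$. For $0\le t-i\le p$, we also have $0\le w_i^2-w_t^2\le\mu^2$, so
$$0\le w_i-w_t\le\mu.\tag{6}$$

**Lemma 3.** For $r\le n$, $\ \|c\|_r^2\le\lambda(r)+O(\mu)$.

*Proof.* We use the classical Laplace-type integral
$$c_j=\frac2\pi\int_0^1\big(\alpha(1-x^2)+\beta x^2\big)^j\frac{dx}{\sqrt{1-x^2}}.$$
It is checked by summing against $z^j$ and using $\int_0^{\pi/2}(u\cos^2\theta+v\sin^2\theta)^{-1}d\theta=\pi/(2\sqrt{uv})$. It gives $0\le c_j\le1$, which settles $r\le\mu$.

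If $r>\mu$, then $1-\beta=1/\mu$, and the power in the integrand is at most $e^{-jx^2/\mu}$. Using $(1-x^2)^{-1/2}\le1+x^2(1-x^2)^{-1/2}$ and $x^2e^{-jx^2/\mu}\le\mu/j$, we get
$$c_j\le\sqrt{\frac{\mu}{\pi j}}+\frac\mu j .$$
Thus $c_j^2\le\mu/(\pi j)+3(\mu/j)^{3/2}$ for $j\ge\mu$. Sum this bound, and use $c_j\le1$ for $j<\mu$. ∎

**Lemma 4.** Let $A_r$ be the leading $r\times r$ block of $A$, and let $Q_r=\mathrm{Id}-\mathbf 1\mathbf 1^\top/r$. For $r\le\tau$,
$$\nu_r:=\|Q_rA_rQ_r\|_*\ge r\,(\lambda(r)-2\mu).$$

*Proof.* We may assume $r>\mu$ and $r\ge6$, since otherwise the right side is negative. Then $1-\beta=1/\mu$ and $1-\alpha\le1/(r-1)\le\pi/r$.

The matrix $A_r^{-1}$ differs in at most two rows from a circulant with singular values $|1-\alpha e^{i\theta}||1-\beta e^{i\theta}|$, where $\theta$ ranges over the multiples of $2\pi/r$ in $(-\pi,\pi]$. The $l$-th smallest of these is at most $(1-\alpha+\pi l/r)(1-\beta+\pi l/r)$.

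A perturbation of rank at most two shifts the indices of singular values by at most two. So for $l\le r-2$, the $l$-th largest singular value of $A_r$ is at least $\phi(\pi(l+3)/r)$, where $\phi(\theta)=1/(\theta(\theta+1/\mu))$. The matrix $Q_rA_rQ_r-A_r$ also has rank at most two. Therefore
$$\nu_r\ge\sum_{l=3}^{r-2}\phi\Big(\frac{\pi(l+3)}r\Big)\ge\frac r\pi\int_{6\pi/r}^\pi\phi=\frac{r\mu}\pi\log\frac{1+r/(6\pi\mu)}{1+1/(\pi\mu)}\ge\frac{r\mu}\pi\log\frac{r}{(6\pi+6)\mu}.$$
Finally, $\log(6\pi+6)<2\pi$. ∎

The next lemma contains two standard tools. Part (b) is a two-subspace form of the nuclear norm bound used by Matoušek et al. (2020) and Kalinin and Lampert (2024). We will combine it with averaging over admissible inputs, an idea that appears in the duality of Choquette-Choo et al. (2023b) and in Kalinin et al. (2025).

**Lemma 5.** (a) If $A=\sum_jB_jC_j$, and $C$ is invertible with $C^\top C\succeq\sum_jC_j^\top C_j$, then $\|AC^{-1}\|_F^2\le\sum_j\|B_j\|_F^2$.

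(b) Let $A=BC$, let $P$ be an orthogonal projection, and let $Q=\mathrm{Id}-P$. For $M\in\mathbb R^{n\times n}$ and any $Z$ with $n$ rows,
$$\operatorname{tr}(PAM)+\|QAZ\|_*\le\|B\|_F\big(\|CM\|_F^2+\|CZ\|_F^2\big)^{1/2}.$$

*Proof.* (a) Stack the $C_j$ vertically into $\bar C$ and the $B_j$ horizontally into $\bar B$. Then $AC^{-1}=\bar B(\bar CC^{-1})$, and $\bar CC^{-1}$ is a contraction.

(b) The left side is at most $\|PB\|_F\|CM\|_F+\|QB\|_F\|CZ\|_F$. Apply Cauchy–Schwarz. ∎

The last lemma describes the reconstruction from sliding sums. Put $U_r=g_r/r$.

**Lemma 6.** Let $h_0,h_1,\dots$ be polynomials of degree less than $p$, each with non-negative coefficients that sum to one. Assume $h_l=U_p$ for $l\ge T$, and let $u=\sum_{l\ge0}z^{lp}h_l$. Then
$$\frac1{1-z}=u\,g_p+\frac{1-h_0}{1-z}+\sum_{l=1}^Tz^{lp}\,\frac{h_{l-1}-h_l}{1-z}.\tag{7}$$
Moreover, for $N=n-t+1$,
$$p\|\widetilde u\|_N^2\le w_t^2+\mu_N^2\Big(8+p\sum_{l<T}\|h_l\|^2\Big).\tag{8}$$

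*Proof.* Identity (7) follows from $(1-z)ug_p=(1-z^p)u=h_0+\sum_{l\ge1}z^{lp}(h_l-h_{l-1})$.

Let $y=\sum_{l<T}z^{lp}(h_l-U_p)$, so that $\widetilde u=a/p+\widetilde y$. The summands have disjoint supports, and $h_l-U_p$ is orthogonal to $U_p$. Hence $\|\widetilde y\|_N^2\le\mu_N^2\sum_{l<T}\|h_l\|^2$.

All partial sums of the coefficients of $y$ lie in $[-1,1]$. Thus $\widetilde y=(1-\alpha z)\eta(z)$ with $|\eta_j|\le\mu_N$ for $j<N$. Summation by parts and Lemma 2 give
$$\Big|\sum_{j<N}a_j\widetilde y_j\Big|=\Big|\sum_{j<N-1}\eta_j(a_j-\alpha a_{j+1})+\eta_{N-1}a_{N-1}\Big|\le4\mu_N^2 .$$
Expanding $p\|a/p+\widetilde y\|_N^2$ proves (8). ∎

### A.2 Proof of Theorem 1

It suffices to treat $p\le\tau$. Indeed, all bandwidths $p\ge\tau$ have the same $\Lambda$ and satisfy $\Lambda\le F_1(p),F_2(p)\le\Lambda+\mu$.

So let $\rho\ge1$. The scales satisfy
$$m_J=p,\qquad m_{s+1}\in\{2m_s,2m_s+1\},\qquad \frac p{2\rho}\le m\le\max\Big\{1,\frac{2p}\rho\Big\}.$$
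In particular, $\lambda(m)\le\Lambda+\mu$.

**Step 1: decomposition of the prefix sums.** Start with $h_0=U_m$. In stage $s=0,\dots,J-1$, let $h_l$ move linearly from $U_{m_s}$ to $U_{m_{s+1}}$ in $T_s=\lceil2^{s/2}\rceil$ equal steps. After $T=\sum_sT_s$ steps, keep $h_l=U_p$. Then
$$p\sum_{l<T}\|h_l\|^2\le p\sum_s\frac{T_s}{2^sm}=O(\rho).\tag{9}$$
Let $\varphi_s$ be the average of the monomials $z^{lp}$ over the $T_s$ steps $h_{l-1}\to h_l$ of stage $s$. This stage contributes $\varphi_s(U_{m_s}-U_{m_{s+1}})/(1-z)$ to (7). Direct calculation gives
$$\frac{U_r-U_{2r}}{1-z}=\frac{g_r^2}{2r},\qquad\frac{U_{2r}-U_{2r+1}}{1-z}=\sum_{j<2r}\frac{(j+1)z^j}{2r(2r+1)},\qquad\frac{1-U_m}{1-z}=f-U_m,$$
where $f=\sum_{j<m}(1-j/m)z^j$. The middle polynomial has norm at most $(2r)^{-1/2}$, and multiplication by $\varphi_s$ does not increase norms. We obtain
$$\frac1{1-z}=ug_p+f+\sum_{s<J}\frac{\varphi_sg_{m_s}}{2m_s}\,g_{m_s}+\omega,\qquad\|\omega\|\le1+\sum_s(2m_s)^{-1/2}=O(1).\tag{10}$$

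**Step 2: momentum and weight decay.** The product $c_ic_{i'}z^{i+i'}$ occurs in $c^{|m+1-j|}c^{|j|}$ for exactly $(m-i-i')_+$ values of $j\in\{1,\dots,m\}$. Therefore
$$\frac1m\sum_{j=1}^mc^{|m+1-j|}c^{|j|}=\sum_{l<m}\Big(1-\frac lm\Big)a_lz^l.$$
Since $a_l-\beta a_{l-1}=\alpha^l$, multiplying the right side by $1-\beta z$ gives $f(\alpha z)-\beta z\,a^{|m|}/m$. Now substitute $\alpha z$ for $z$ in (10) and divide by $1-\beta z$:
$$a=\widetilde u\cdot g_p(\alpha z)+\frac1m\sum_{j=1}^mc^{|m+1-j|}\cdot c^{|j|}+\frac{\beta z}{1-\beta z}\cdot\frac{a^{|m|}}m+\sum_{s<J}\frac{\widetilde{\varphi_sg_{m_s}}}{2m_s}\cdot g_{m_s}(\alpha z)+\widetilde\omega .\tag{11}$$

**Step 3: column norms.** Read (11) as $A=\sum_jB_jC_j$. Scale the right factors as in the table, and absorb the inverse scalings into the left factors. The table bounds the squared norms of column $t$, summed over $j$ in the second row.

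| Right factor | Bound for right factor | Bound for left factor |
|---|---|---|
| $p^{-1/2}W^{1/2}G_p$ | $w_t$ | $w_t+O(\mu\xi_t)$ |
| $m^{-1/2}C^{\lvert j\rvert}$, $1\le j\le m$ | $\Lambda+O(\mu)$ | $\Lambda+O(\mu)$ |
| $A^{\lvert m\rvert}/m$ | $\mu$ | $\mu$ |
| $(\mu2^{-s/4}/m_s)^{1/2}G_{m_s}$ | $\mu2^{-s/4}$ | $\mu2^{-s/4}$ |
| $\sqrt\mu\,\mathrm{Id}$ | $\mu$ | $O(\mu)$ |

We verify the rows in order.

1. The right bound holds because $w_t$ is non-increasing. The left value is $p\|\widetilde u\|_N^2/w_t$ with $N=n-t+1$. By (8) and (9), it is at most $w_t+O(\mu_N^2\rho/w_t)$. Now use (5).
2. Both bounds follow from Lemma 3.
3. We have $\|a\|_m^2/m^2\le\mu_m^2/m\le\mu$ and $\sum_{j<n}\beta^{2j}\le\mu$.
4. The shifted copies of $g_{m_s}$ have disjoint supports, so $\|\varphi_sg_{m_s}\|^2=m_s/T_s$. The left value is at most $\mu2^{s/4}/(4T_s)$.
5. We have $\|\widetilde\omega\|_n^2/\mu=O(\mu)$ by (10).

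The right bounds imply $L\le\Lambda+O(\mu)$. Replace each pair $(B_j,C_j)$ by $(B_j\Gamma^{-1/2},\Gamma^{1/2}C_j)$. The Gram matrices of the right factors then sum to $S(\Gamma)$, and
$$S(\Gamma)_{ii}\le(w_i+L)\max_{i\le t<i+p}\Gamma_{tt}.\tag{12}$$
By Lemma 5(a), whenever $C^\top C\succeq S(\Gamma)$,
$$\|AC^{-1}\|_F^2\le\sum_t\frac{w_t+\Lambda+O(\mu\xi_t)}{\Gamma_{tt}}.\tag{13}$$

**Step 4: part (a).** By (6) and (12), $S(\Gamma)_{ii}\le1$. Hence $S\succeq S(\Gamma)\succ0$, and (2) gives $\operatorname{sens}^2(C)=k$. By (13) and (5),
$$\frac{\|B\|_F^2}n\le\frac1n\sum_t\big(w_t+\Lambda+O(\mu\xi_t)\big)\big(w_t+\Lambda+O(\mu)\big)\le F_2^2+O\big(\mu(\mu\rho+\Lambda)\big)\le F_2^2+O(\mu F_2).$$
Taking square roots proves (a).

**Step 5: part (b).** Here $\Gamma=\mathrm{Id}$. Split the steps into $k$ epochs of length $b$. A pattern contains at most one step per epoch. By (6), each $w_i$ exceeds the average over its epoch by at most $\mu$. Thus (2) and (12) give $\operatorname{sens}^2(C)\le k(F_1+O(\mu))$. By (13) and (5), $\|B\|_F^2/n\le F_1+O(\mu)$. Multiplying the two bounds proves (b). ∎

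### A.3 Proof of Theorem 2

**A common inequality.** In this proof, $m\le\min\{p,\tau\}$ is an integer chosen below. Split the steps into consecutive *cells* of length $m$, the last possibly shorter. Let $P$ average within each cell, and let $Q=\mathrm{Id}-P$. Put $q=\lceil(p-1)/m\rceil+1$ and $p'=qm$. Then
$$p\le p'\le p+2(m-1).\tag{14}$$
Divide the cells into $q$ *classes* by their index modulo $q$. Steps in different cells of one class are at distance at least $(q-1)m+1\ge p$.

For a cell $I$, let $v_I$ be the unit vector in the direction of $PA\mathbf 1_I$. Let $V\in\mathbb R^{n\times n}$ have row $v_I^\top$ at each step of $I$. For $t\in I$, define
$$x_t=\frac1{|I|}\Big(\frac{\|PA\mathbf 1_I\|}{\sqrt{p'}}+\nu_{|I|}\Big).$$
Let $D$ be non-negative, diagonal and constant on cells. Apply Lemma 5(b) with $M=DV/\sqrt{p'}$ and $Z=DQ$. The nuclear norm of a matrix is at least the sum of the nuclear norms of its diagonal blocks, so
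$$\sum_tD_{tt}x_t\le\|B\|_F\Big(\frac{\|CDV\|_F^2}{p'}+\|CDQ\|_F^2\Big)^{1/2}.\tag{15}$$

We next bound $x_t$. By Lemma 2, each column of $A$ has entries in $[0,\mu]$ and total variation at most $2\mu$. Adjacent columns differ by at most $2\mu$ in $\ell_1$. For $i,t\in I$, it follows that
$$\|QAe_i\|^2\le2m\mu^2,\qquad\|Ae_i-Ae_t\|^2\le2m\mu^2.$$
Averaging over $i\in I$ gives $\|PA\mathbf 1_I\|/|I|\ge\|Ae_t\|-3\mu\sqrt m$. With Lemma 4,
$$x_t\ge\sqrt{p/p'}\,w_t+\lambda(m)-\varepsilon_t,\qquad\varepsilon_t=5\mu+\frac\mu\pi\log\frac m{|I|}.\tag{16}$$
Only the last cell can be short, and $r\log^2(m/r)\le m\le n$ for $1\le r\le m$. Hence the quadratic mean of the $\varepsilon_t$ is at most $6\mu$.

**Parts (a) and (b).** Choose $m=\lceil\min\{\tau,p/\rho\}\rceil$. By (14), $1-p/p'\le2/\rho$. Since $w_t\le\mu\rho$, (16) gives
$$x_t\ge w_t+\Lambda-2\mu-\varepsilon_t.$$
For a $p$-banded factorization, the vectors $C\mathbf 1_I$ within one class are orthogonal. Cauchy–Schwarz over the classes gives
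$$\|CDV\|_F^2\le q\sum_I\|CD\mathbf 1_I\|^2\le p'\|CDP\|_F^2.$$
So the right side of (15) is at most $\|B\|_F\|CD\|_F$.

For (a), take $D_{tt}=x_t$. The columns of $C$ have unit norm, so $\|B\|_F\ge\|x\|\ge\sqrt n(F_2-8\mu)$. Also $\operatorname{sens}(C)=\sqrt k$, which proves (a).

For (b), take $p=b$ and $D=\mathrm{Id}$. Each residue class modulo $b$ is a pattern. Placing orthonormal rows on it and summing over the residues gives, for every $C$,
$$\|C\|_F^2\le b\operatorname{sens}^2(C).\tag{17}$$
Thus $n(F_1-8\mu)\le\sqrt{nb}\,\mathcal E(B,C)$, which proves (b).

**Part (c) for $\tau\le b$.** Take $m=\tau$, and apply Lemma 5(b) with $M=0$ and $Z=Q$. With (17), this gives $\sum_I\nu_{|I|}\le\sqrt{nb}\,\mathcal E(B,C)$. By Lemma 4, the left side is at least $n(\Lambda-3\mu)$. Since $w_t\le\mu$, this is at least $n(F_1-4\mu)$.

**Part (c) for $\tau>b$.** Take $p=b$ and $m=\lceil b/(\rho+\Lambda/\mu)\rceil$. Then $\lambda(m)\ge\Lambda-\Delta$.

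We construct a random input $Y$. Choose a class uniformly. Independently in each of its cells $I$, select at most one step, each with probability $1/m$, and place the row $v_I^\top$ there. All other rows are zero. The selected steps are $b$-separated, so there are at most $k$ of them, and $\|CY\|_F\le\operatorname{sens}(C)$.

We have $\mathbb EY=V/p'$. Given the class, the indicator vector of the step selected in one of its cells $I$ has covariance $\mathrm{Id}/m-\mathbf 1\mathbf 1^\top/m^2\succeq Q_{|I|}/m$. Conditional independence and Jensen's inequality yield
$$\operatorname{sens}^2(C)\ge\mathbb E\|CY\|_F^2\ge\frac{\|CV\|_F^2}{p'^2}+\frac{\|CQ\|_F^2}{p'}.$$
Now (15) with $D=\mathrm{Id}$ and (16) give
$$\frac{\mathcal E(B,C)}{\sqrt k}\ge\sqrt{\frac b{p'}}\cdot\frac1n\sum_tx_t\ge\frac b{p'}F_1-\Delta-6\mu .$$
Finally, $1-b/p'\le2/(\rho+\Lambda/\mu)$ by (14), and $F_1\le\mu\rho+\Lambda$. Hence $(b/p')F_1\ge F_1-2\mu$. ∎

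### A.4 Proof of Theorem 3

Here $c_j=4^{-j}\binom{2j}j$. We use Wallis' bounds $1/(\pi(j+1))\le c_j^2\le1/(\pi j)$ and the identity $c^{|p|}(1)=2pc_p$. The pattern $1,1+b,\dots,1+(k-1)b$ gives
$$\operatorname{sens}^2(C^{|p|})\ge k\sum_{j<p}c_j^2\ge\frac k\pi\log(p+1).$$
The series of $B$ is $y=1/((1-z)c^{|p|})$. Since the $c_j$ decrease, its denominator is one minus a polynomial with non-negative coefficients. Hence all $y_j\ge0$.

Summing the first $N$ coefficients of $y\,c^{|p|}=1/(1-z)$ gives $N\le c^{|p|}(1)\sum_{j<N}y_j$. By Cauchy–Schwarz, $\|y\|_N^2\ge N/c^{|p|}(1)^2\ge\pi N/(4p)$. Thus $\|B\|_F^2/n\ge\pi n/(8p)$, and the claim follows. ∎

### A.5 Proof of Theorem 4

Let $\Psi=\sum_{j=1}^k\sqrt j\le\frac23k^{3/2}+\sqrt k$. For both upper bounds we use
$$\mathcal E(B,C)\le k^{-1/2}\max\{\operatorname{sens}^2(C),\ \|B\|_F^2/b\}.\tag{18}$$

**Case 1) Upper bound on $\mathcal E_{\rm band}$.** Apply Lemma 6 with $p=b$, $T=\lceil k^{1/3}\rceil$, and $h_l=1+\frac lT(U_b-1)$ for $l\le T$. It gives $1/(1-z)=ug_b+\omega$, where
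$$\omega=\frac1T\sum_{l=1}^Tz^{lb}\,\frac{1-U_b}{1-z},\qquad\|\omega\|\le\delta:=\sqrt{b/T}.$$
Take $S=G_b^\top WG_b/b+\delta\,\mathrm{Id}$. Since $w_t=\sqrt{(n-t+1)/b}$, we have $\operatorname{sens}^2(C)\le\Psi+k\delta$. Lemma 5(a) and (8) give
$$\frac{\|B\|_F^2}b\le\frac1b\sum_t\Big(w_t+\frac{8+bT}{w_t}+\delta\Big)\le\Psi+2\sqrt k\,(8+bT)+k\delta.$$
By (18), $\mathcal E_{\rm band}\le2k/3+O_b(k^{1/3})$.

**Case 2) Upper bound on $\mathcal E_{\rm opt}$.** For $N=2^\ell$, let $P_s\in\mathbb R^{N\times N}$ average over consecutive blocks of length $2^s$. Put
$$H_N=\frac1N\mathrm{Id}+\sum_{s=1}^\ell\frac{\mathrm{Id}-P_s}{\ell\,2^s}.$$
Its off-diagonal entries are non-positive, and $0\prec H_N\preceq2\,\mathrm{Id}$. We need three further properties.

1. $\operatorname{tr}H_N^{-1}\le N(\ell^2+1)$. Constant vectors have eigenvalue $1/N$. The range of $P_{s-1}-P_s$ has dimension $N/2^s$ and eigenvalue at least $1/(\ell2^s)$.
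2. Every cut has weight $\sum_{j\le i<j'}|(H_N)_{jj'}|\le1/4$. At scale $s$, at most $4^s/4$ pairs cross the cut, each with weight $1/(\ell4^s)$.
3. Every interval indicator $x$ satisfies $x^\top H_Nx\le3/2$. The first term contributes at most one. The rest is a graph Laplacian and contributes at most the weight of two cuts.

Number the epochs *backwards*, so that $j=1$ is the last one, and let $D=\operatorname{diag}(\sqrt j)_{j\le k}$. Let $H$ be block diagonal, with block $\frac{\sqrt N}{4b}H_N$ on each dyadic range $N\le j<2N$, restricted to $j\le k$. Then $0\prec H\preceq D/2$. Property 1 and Cauchy interlacing give $\operatorname{tr}H^{-1}=O(b\sqrt k\log^2k)$.

Index steps by their epoch and their position within it, and define
$$S=(D-H)\otimes\mathbf 1_b\mathbf 1_b^\top+H\otimes\mathrm{Id}_b .$$
This matrix is positive definite and entrywise non-negative. Its diagonal in epoch $j$ is $\sqrt j$. For steps in distinct epochs $j,j'$, its entry is zero if their positions agree, and $|H_{jj'}|$ otherwise. Let $C$ be lower triangular in the original time order, with $C^\top C=S$.

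*Sensitivity.* Split the epochs used by a pattern into maximal runs of consecutive epochs. Within a run, $b$-separation forces the position to be non-decreasing in time. Mark the boundary after a used epoch if the position changes there or the run ends there. Each run has at most $b$ marks.

Any two participations with different positions lie on opposite sides of a mark. By property 2, the pairs that straddle a mark after epoch $j$ contribute at most $\sqrt j/(8b)$ to (2). The marks of a run that starts in epoch $j$ therefore contribute at most $\sqrt j$. Unless $j=k$, this run is preceded by the unused epoch $j+1$, whose term $\sqrt{j+1}$ is missing from the diagonal sum. Hence
$$\operatorname{sens}^2(C)\le\Psi+\sqrt k.$$

*Frobenius norm.* Let $E_{ij}=1$ for $j>i$ and $E_{ij}=0$ otherwise. Then
$$A=E\otimes\mathbf 1\mathbf 1^\top+\mathrm{Id}\otimes A_b=\big(E(D-H)^{-1/2}\otimes\mathbf 1\big)\big((D-H)^{1/2}\otimes\mathbf 1^\top\big)+\big(H^{-1/2}\otimes A_b\big)\big(H^{1/2}\otimes\mathrm{Id}\big).$$
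Lemma 5(a) gives
$$\|B\|_F^2/b\le\operatorname{tr}\big(E(D-H)^{-1}E^\top\big)+b\operatorname{tr}H^{-1}.$$
Since $H\preceq D/2$, we have $(D-H)^{-1}\preceq D^{-1}+2D^{-1}HD^{-1}$. The first term contributes $\sum_j(j-1)/\sqrt j\le\Psi$.

For the second term, restrict row $i$ of $ED^{-1}$ to the range $[N,2N)$. It vanishes unless $i<2N$. Its superlevel sets are intervals, so it is a non-negative combination of interval indicators with total weight at most $N^{-1/2}$. By property 3,
$$\operatorname{tr}(ED^{-1}HD^{-1}E^\top)\le\sum_{N=2^\ell\le k}2N\cdot\frac{\sqrt N}{4b}\cdot\frac3{2N}=O(\sqrt k).$$
By (18), $\mathcal E_{\rm opt}\le2k/3+O(b^2\log^2k)$.

**Preparation for the lower bounds.** Number the epochs forwards again. Let $P$ average within epochs, and let $Q=\mathrm{Id}-P$. For $l<k$, let $v_l$ be the normalized indicator of all steps after epoch $l$. Let $v_k$ be the normalized indicator of the last epoch. Then $Pv_l=v_l$, and for every step $i$ of epoch $l$,
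$$\langle Ae_i,v_l\rangle\ge\sqrt{b(k-l)},\qquad\text{where}\quad\sum_{l=1}^k\sqrt{b(k-l)}\ge\sqrt n\Big(\frac{2k}3-1\Big).\tag{19}$$
Let $Z_{(2)}$ consist of the rows of $Z$ at the second step of each epoch. For these steps $i$, the vectors $(e_i-e_{i-1})/\sqrt2$ are orthonormal and lie in the range of $Q$. Since $(e_i-e_{i-1})^\top A=e_i^\top$,
$$\|QAZ\|_*\ge\|Z_{(2)}\|_*/\sqrt2.\tag{20}$$
We also use a theorem of Bapat and Sunder (1985). If $K,\Sigma\succeq0$ and $\operatorname{diag}(\Sigma)=1$, then the eigenvalues of the entrywise product $K\circ\Sigma$ are majorized by those of $K$. By concavity,
$$\operatorname{tr}(K\circ\Sigma)^{1/2}\ge\operatorname{tr}K^{1/2}.\tag{21}$$

**Case 3) Lower bound on $\mathcal E_{\rm opt}$.** Split the first $rT$ epochs into $r$ consecutive groups of length $T=\lfloor k/r\rfloor$. Independently for each group, draw $\sigma$ uniformly from $\{0,\dots,T-1\}$. In the $j$-th epoch of the group, use the first step if $j\le\sigma$, the second step if $\sigma<j<T$, and no step if $j=T$. In all later epochs, use the first step. This is a pattern. Let $Y$ have row $v_l^\top$ at the step used in epoch $l$.

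Put $M=\mathbb EY$, and choose $Z$ with $ZZ^\top=\mathbb E(Y-M)(Y-M)^\top$. Then
$$\|CM\|_F^2+\|CZ\|_F^2=\mathbb E\|CY\|_F^2\le\operatorname{sens}^2(C).$$
Only $r$ epochs are skipped, so (19) gives $\operatorname{tr}(PAM)\ge\sqrt n\,(2k/3-1-r)$.

The matrix $Z_{(2)}Z_{(2)}^\top$ is block diagonal. Each group contributes a block $K\circ\Sigma$, where $\Sigma$ is a Gram matrix of vectors $v_l$ and
$$K_{jj'}=\frac{\min\{j,j'\}}T-\frac{jj'}{T^2},\qquad1\le j,j'<T.$$
The matrix $TK$ is the inverse of the tridiagonal matrix with entries $(-1,2,-1)$. So $K$ has eigenvalues $1/(4T\sin^2\frac{\pi j}{2T})\ge T/(\pi j)^2$ for $1\le j<T$, and $\operatorname{tr}K^{1/2}\ge\sqrt T\log(T)/\pi$. Lemma 5(b), (20) and (21) yield
$$\mathcal E_{\rm opt}\ge\frac{2k}3-1-r+\frac{r\sqrt T\log T}{\pi\sqrt{2n}}.$$
Take $r=\lceil\kappa\log^2k\rceil$. The excess over $2k/3$ is at least $\big(\frac{\sqrt\kappa}{\pi\sqrt{2b}}-\kappa-o(1)\big)\log^2k$. The coefficient is positive for sufficiently small $\kappa=\kappa(b)$.

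**Case 4) Lower bound on $\mathcal E_{\rm band}$.** Let $Y_1$ and $Y_2$ have row $v_l^\top$ at the first and second step of each epoch $l$, respectively. Put $M=(Y_1+Y_2)/2$ and $Z_0=(Y_2-Y_1)/2$. The parallelogram law gives
$$\|CM\|_F^2+\|CZ_0\|_F^2\le\operatorname{sens}^2(C).$$
Write $CZ_0=\sum_l\psi_lv_l^\top$, where $\psi_l=C(e_{(l-1)b+2}-e_{(l-1)b+1})/2$. Bandedness implies $\langle\psi_l,\psi_{l'}\rangle=0$ for $|l-l'|\ge2$. By (2), $\sum_l\|\psi_l\|^2\le\operatorname{sens}^2(C)$.

For odd $r\le k$, define the $k\times k$ matrix
$$K_{ll'}=\frac1r\sum_{|j|<r/2}\cos\frac{2\pi j(l-l')}k .$$
It is $k/r$ times an orthogonal projection of rank $r$, so $\operatorname{tr}K^{1/2}=\sqrt{kr}$. It has unit diagonal, and $K_{l,l+1}\ge1-\varepsilon$ with $\varepsilon=5r^2/k^2$.

Choose unit vectors $v'_l$ with Gram matrix $K$, and obtain $Z$ from $Z_0$ by replacing $v_l$ with $v_l\otimes v'_l$. Only adjacent epochs interact, so
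$$\|CZ\|_F^2-\|CZ_0\|_F^2\le2\varepsilon\sum_l|\langle\psi_l,\psi_{l+1}\rangle|\le2\varepsilon\operatorname{sens}^2(C).$$
By (21), $\|Z_{(2)}\|_*\ge\sqrt{kr}/2$. Lemma 5(b), (19) and (20) give
$$\sqrt{1+2\varepsilon}\ \mathcal E_{\rm band}\ge\frac{2k}3-1+\sqrt{\frac r{8b}}.$$
Take an odd $r\sim\kappa k^{2/3}$. Then
$$\mathcal E_{\rm band}-\frac{2k}3\ge\Big(\sqrt{\frac\kappa{8b}}-\frac{10}3\kappa^2-o(1)\Big)k^{1/3}.$$
The coefficient is positive for sufficiently small $\kappa=\kappa(b)$, which completes the proof. ∎
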